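\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Gh}{\widehat{\mathbf{G}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kh}{\widehat{\mathbf{K}}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\fh}{\widehat{\mathbf{f}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\Psh}{\widehat{\bm{\Psi}}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Toep}{\operatorname{Toep}}
\allowdisplaybreaks

\begin{document}
\title{\LARGE Near-Optimal Behavioral Control Despite Exponentially Large Prediction Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
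\maketitle

\begin{abstract}
The Behavioral Input-Output Parametrization (BIOP) designs Linear Quadratic Gaussian (LQG) controllers over a horizon $N$ from impulse and free responses that are linear combinations of noisy recorded trajectories. Its known guarantees require a small prediction error. Is the prediction error really what limits performance? We show that it is not. For minimal plants with unit cost weights and disturbance covariances, we prove three results. 1) The error of a behavioral estimate factors exactly through the true plant. When the impulse response factor is small, the plug-in controller obeys a suboptimality bound that contains no open-loop gain. 2) Suppose that the eigenvalues of modulus greater than one have geometric multiplicity one, and that least squares is applied to one open-loop trajectory with white Gaussian input and noise. Then a trajectory length of order $N^2\log N$ gives relative suboptimality $\mathcal{O}(1/N)$ with high probability, whatever the spectral radius $\rho$. 3) If, moreover, $\rho>1$ and the experiment starts at rest and has polynomial length, then on the same data the prediction error is $\rho^N$ up to polynomial factors. In this case both the robust BIOP and the exact min-max design that it relaxes have exponentially large cost on the true plant.
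\end{abstract}

\section{Introduction}
When a plant is known only through recorded inputs and outputs, a controller has to be designed for an imperfect description of it. Guarantees for such designs usually come in two steps. One first bounds how badly the description predicts the plant, and then converts this prediction error into a loss of performance.

For LQG control, the second step has been carried out in two ways. \emph{Robust} methods optimize against all models in a ball around the estimate, and come with a bound that is linear in its radius \cite{dean,zheng}. \emph{Plug-in} methods treat the estimate as exact, and come with a bound that is quadratic in the error of the state-space matrices, once this error is small \cite{mania}.

Behavioral methods avoid state-space matrices by combining recorded trajectories \cite{willems,spc,coulson,berberich}. Furieri, Guo, Martin and Ferrari-Trecate \cite{biop} brought output-feedback policies into this framework. Their BIOP forms the impulse and free responses from Hankel matrices of data, and its robust version has relative suboptimality $\mathcal{O}(\epsilon)$ for a small prediction error $\epsilon$. The constant grows with the squared norms of the open-loop responses, and they conclude that unstable plants are hard to control over long horizons. The extension to safety constraints \cite{safe} also rests on a small $\epsilon$. Recent studies of multi-step predictors bound their sensitivity to perturbations of the behavior \cite{jin} and compare their statistical efficiency with that of one-step predictors \cite{somalwar}.

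Finite-sample results for exponentially unstable plants have used other kinds of information. These include state measurements \cite{faradonbeh,sarkar}, many restarted experiments \cite{zhengli,zhang}, and data collected in closed loop \cite{coprime,tawaha}. None of them says how a behavioral design performs when its predictions are poor.

Our main contribution is to answer this question for the BIOP. The starting point is a feature of the estimator of \cite{biop} that is lost when its error is summarized by a norm. All Markov parameters are computed from the \emph{same} combination of trajectories, and are then repeated along the diagonals of a Toeplitz matrix. The consequences are threefold.

First, the estimated and true impulse response matrices satisfy exactly
\[
\Gh=\G(I+\E_w)+\E_v ,
\]
where $\E_w$ and $\E_v$ are bounded in terms of the combined noise. When they are small, we bound the suboptimality of the plug-in controller without using $\|\G\|$ or $\epsilon$.

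Second, the least-squares weights of \cite{biop} make these factors small after one open-loop Gaussian experiment whose length is polynomial in the horizon. This holds for every minimal plant whose eigenvalues of modulus greater than one have geometric multiplicity one.

Third, for every such plant with spectral radius above one, excited from rest, we obtain an exponential separation. The excess cost of the plug-in controller stays bounded as the horizon grows. On the same data, robustifying against a norm ball that contains the true plant makes the cost exponentially large, even if the min-max problem is solved exactly. To our knowledge, neither this separation nor a suboptimality bound for a behavioral output-feedback design that is unaffected by open-loop growth was previously available.

Several ideas we use are known. That plants can be far apart in open loop and close under feedback is the premise of coprime factor and gap robustness \cite{glover,gap}. A combination of noisy Hankel columns is treated as a perturbed true trajectory in \cite{berberich}, where this leads to a prediction error bound. The moving-average form of multi-step regression residuals is also familiar \cite{jorda}. Our probabilistic argument follows \cite{sarkar} in pairing a self-normalized inequality with anti-concentration.

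Section~\ref{sec:problem} states the problem. Section~\ref{sec:factor} proves the factorization, and Section~\ref{sec:subopt} analyzes the plug-in controller. Section~\ref{sec:robust} establishes the separation, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^+$ for the pseudoinverse. The orthogonal projector onto the row space of $X$ is $\Pi_X$, and $\Pi_X^\perp=I-\Pi_X$. A block matrix is \emph{causal} if it is block lower-triangular, and \emph{strictly causal} if its diagonal blocks also vanish. The causal block-Toeplitz matrix with first block column $X$ is $\Toep(X)$. The depth-$L$ Hankel matrix of a signal $\omega$ is $\mathcal{H}_L(\omega)$, with block $(i,j)$ equal to $\omega(i+j)$ for $0\le i<L$ and $j\ge0$. The letter $c$ denotes positive constants that depend only on the numbers of inputs and outputs. Constants denoted by $c'$ may depend on all fixed problem data, but not on the horizon or the data length. Both may change from line to line.

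\section{Problem Statement}\label{sec:problem}
We consider the plant and policy
\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+v(t),\qquad u(t)=\sum_{k=0}^tK_{t,k}y(k)+w(t),
\end{equation}
with $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$, $y(t)\in\mathbb{R}^p$ and a deterministic initial state $x(0)$. The spectral radius of $A$ is $\rho$. Stacking the signals over $t=0,\dots,N-1$ gives
\[
\mathbf{y}=\G\mathbf{u}+\f+\mathbf{v},\qquad \mathbf{u}=\K\mathbf{y}+\mathbf{w}.
\]
Here $\G$ is the strictly causal Toeplitz matrix of the impulse response, $\f$ is the free response with blocks $CA^tx(0)$, and $\K$ is causal. As in the noisy-data analysis of \cite{biop}, $\mathbf{v}$ and $\mathbf{w}$ are independent standard Gaussian vectors, and the cost is $J^2=\mathbb{E}[\|\mathbf{y}\|^2+\|\mathbf{u}\|^2]$. Thus
\begin{equation}\label{eq:cost}
J(\G,\f,\K)=\|\Ps(\K)+\mathbf{P}\|_F,\qquad
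\Ps(\K)=\begin{bmatrix}I\\ \K\end{bmatrix}(I-\G\K)^{-1}\begin{bmatrix}I&\G&\f\end{bmatrix},\qquad
\mathbf{P}=\begin{bmatrix}0&0&0\\0&I&0\end{bmatrix}.
\end{equation}
We abbreviate the cost on the true plant as $J(\K)$, and denote its minimizer by $\K^\star$ and its minimum by $J^\star$. Since $(I-\G\K)^{-1}$ and $(I-\K\G)^{-1}$ have identity diagonal blocks, $J(\K)^2\ge(m+p)N$ for all $\K$.

\begin{assumption}\label{as:min}
The pair $(A,B)$ is controllable, and the observability matrix of $(A,C)$ with $T_{ini}$ block rows has rank $n$.
\end{assumption}

\subsection{Behavioral estimates and controller designs}
The plant and its state are unknown. We are given a \emph{historical} record $(u^h,y^h)$ of length $T$, and a \emph{recent} record $(\mathbf{u}^r,\mathbf{y}^r)$ of the times $-T_{ini},\dots,-1$. By a \emph{trajectory} we mean a noise-free input-output trajectory of the plant. The records are noisy: the underlying trajectories are $(u^h+w^h,\,y^h-v^h)$, with state $x^h$, and $(\mathbf{u}^r+\mathbf{w}^r,\,\mathbf{y}^r-\mathbf{v}^r)$, which ends in the state $x(0)$. Let $L=T_{ini}+N$ and $M=T-L+1$, and define
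\[
\begin{bmatrix}U_p\\U_f\end{bmatrix}=\mathcal{H}_L(u^h),\qquad
\begin{bmatrix}Y_p\\Y_f\end{bmatrix}=\mathcal{H}_L(y^h),\qquad
\Xi=\begin{bmatrix}\mathcal{H}_L(w^h)\\ \mathcal{H}_L(v^h)\end{bmatrix},\qquad
\xi^r=\begin{bmatrix}\mathbf{w}^r\\ \mathbf{v}^r\end{bmatrix}.
\]
The Hankel matrices have $M$ columns, and $U_p,Y_p$ have $T_{ini}$ block rows. Following \cite{biop}, one chooses weights $\Gamma\in\mathbb{R}^{M\times m}$ and $g\in\mathbb{R}^M$ that make the residuals $(R,r)$ small in
\begin{equation}\label{eq:weights}
\begin{bmatrix}U_p\\Y_p\\U_f\end{bmatrix}\begin{bmatrix}\Gamma&g\end{bmatrix}
=\begin{bmatrix}0&\mathbf{u}^r\\0&\mathbf{y}^r\\ \mathbf{I}_1&0\end{bmatrix}+\begin{bmatrix}R&r\end{bmatrix},
\qquad \mathbf{I}_1=\begin{bmatrix}I_m&0&\cdots&0\end{bmatrix}^\tp .
\end{equation}
The \emph{least-squares weights} are those given by the pseudoinverse of the data matrix on the left. For any weights, the estimates are $\fh=Y_fg$ and $\Gh=\Toep(Y_f\Gamma)$, where we set the diagonal blocks of $\Gh$ to zero because the plant has no feedthrough.

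We compare three designs.
\begin{enumerate}
\item The \emph{plug-in BIOP} controller $\Kh$ minimizes $J(\Gh,\fh,\K)$. It solves the nominal convex program of \cite{biop}, which is always feasible because $\Gh$ is strictly causal.
\item The \emph{min-max} design \cite[Proposition~3]{biop} minimizes
\[
\overline{J}_\epsilon(\K)=\max_{\|\bm{\Delta}\|\le\epsilon,\ \|\bm{\delta}_0\|\le\epsilon}J(\Gh+\bm{\Delta},\fh+\bm{\delta}_0,\K),
\]
where $\bm{\Delta}$ is strictly causal. Our results hold whether or not $\bm{\Delta}$ is also required to be block-Toeplitz.
\item The \emph{robust BIOP} \cite[Theorem~2]{biop} minimizes a quasi-convex upper bound on $\overline{J}_\epsilon$. We only use the fact that all its feasible controllers satisfy
\begin{equation}\label{eq:smallgain}
\|\K(I-\Gh\K)^{-1}\|<1/\epsilon .
\end{equation}
\end{enumerate}

\section{Factorization of Behavioral Estimation Errors}\label{sec:factor}
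A small error in the past window can produce a huge free response. We measure it instead by the effort needed to compensate for it.

\begin{definition}
The \emph{continuation gain} $\mu\ge1$ is the smallest number such that every trajectory on $[-T_{ini},-1]$ extends to a trajectory on $[-T_{ini},N-1]$ whose norm is at most $\mu$ times larger.
\end{definition}

Under Assumption~\ref{as:min}, $\mu$ is bounded uniformly in $N$ for any $\rho$. Indeed, the state at time $0$ is a fixed linear function of the past window, and it can be steered to the origin in $n$ steps and kept there.

\begin{lemma}\label{le:cont}
Let Assumption~\ref{as:min} hold. Suppose that a trajectory has input and output $(a_p,b_p)$ on $[-T_{ini},-1]$ and $(a_f,b_f+d)$ on $[0,N-1]$. Then $d=\begin{bmatrix}I&\G\end{bmatrix}e$ for some $e$ with $\|e\|\le\mu\|(a_p,b_p,a_f,b_f)\|$.
\end{lemma}
\begin{proof}
Let $(a',b')$ be a continuation of $(a_p,b_p)$ with norm at most $\sqrt{\mu^2-1}\,\|(a_p,b_p)\|$. The past window determines the state at time $0$, so $b_f+d-b'=\G(a_f-a')$. Take $e=(b'-b_f,\,a_f-a')$. Then $\|e\|\le\|(a_f,b_f)\|+\sqrt{\mu^2-1}\,\|(a_p,b_p)\|$, and the Cauchy--Schwarz inequality gives the claim.
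\end{proof}

\begin{theorem}[Error factorization]\label{th:factor}
Let Assumption~\ref{as:min} hold. For arbitrary noise and arbitrary weights, define
\begin{equation}\label{eq:eta}
\eta_G=\mu\sqrt{N}\,\big(\|\Xi\Gamma\|_F+\|R\|_F\big),\qquad
\eta_0=\mu\big(\|\Xi g\|+\|r\|+\|\xi^r\|\big).
\end{equation}
There exist causal block-Toeplitz matrices $\E_v,\E_w$ and a vector $\mathbf{e}$ such that, with $\E=\begin{bmatrix}\E_v^\tp&\E_w^\tp\end{bmatrix}^\tp$,
\begin{equation}\label{eq:factor}
\Gh-\G=\begin{bmatrix}I&\G\end{bmatrix}\E,\qquad
\fh-\f=\begin{bmatrix}I&\G\end{bmatrix}\mathbf{e},\qquad
\|\E\|_F\le\eta_G,\qquad\|\mathbf{e}\|\le\eta_0 .
\end{equation}
\end{theorem}
\begin{proof}
For every $a\in\mathbb{R}^M$, the pair $(\mathcal{H}_L(u^h+w^h)a,\ \mathcal{H}_L(y^h-v^h)a)$ is a trajectory. Let $a$ be the $i$-th column of $\Gamma$, and subtract the trajectory generated from rest by a unit impulse on input $i$ at time $0$. By \eqref{eq:weights}, the difference has the form required by Lemma~\ref{le:cont}. The vector $d$ is the $i$-th column of $Y_f\Gamma-\G\mathbf{I}_1$, and $\|(a_p,b_p,a_f,b_f)\|$ is at most $\|\Xi a\|$ plus the norm of the $i$-th column of $R$. Collecting the columns gives
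\[
Y_f\Gamma-\G\mathbf{I}_1=E_v+\G E_w,\qquad \|E_v\|_F^2+\|E_w\|_F^2\le\eta_G^2/N .
\]
The first block row of $\G$ vanishes, so $Y_f\Gamma$ and $E_v$ have the same first block. Setting both to zero preserves the identity and the bound. Now take $\E_v=\Toep(E_v)$ and $\E_w=\Toep(E_w)$, and use $\Toep(\G E_w)=\G\Toep(E_w)$ and $\|\Toep(X)\|_F\le\sqrt{N}\|X\|_F$.

For the free response, take $a=g$ and subtract the true recent trajectory continued with zero input. Lemma~\ref{le:cont} applies with $d=\fh-\f$ and $\|(a_p,b_p,a_f,b_f)\|\le\|\Xi g\|+\|r\|+\|\xi^r\|$.
\end{proof}

By \eqref{eq:factor}, the prediction error is the response of the true plant to input and output disturbances of size $\eta_G$ and $\eta_0$. An unstable plant amplifies such disturbances exponentially in open loop, but the controller is designed to reject them.

\begin{remark}
Since residuals are allowed, Theorem~\ref{th:factor} also covers regularized and maximum-likelihood weights \cite{yin}. What the proof needs is that the same weights multiply every block row of $Y_f$. It does not apply to Markov parameters obtained from unrelated regressions.
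\end{remark}

\section{Suboptimality Analysis}\label{sec:subopt}
Besides $\mu$, the analysis involves the gain of the optimal \emph{closed} loop, through
\[
\kappa=1+\|\Ps(\K^\star)+\mathbf{P}\| .
\]
One always has $\kappa\le1+J^\star$. For a fixed plant and initial state, $\kappa$ is bounded uniformly in $N$, as shown in the proof of Corollary~\ref{co:plug}.

\begin{theorem}\label{th:subopt}
Let Assumption~\ref{as:min} hold, let $\eta_G,\eta_0$ be given by \eqref{eq:eta}, and set $\bar\kappa=\kappa(1+\eta_0)$. If $\bar\kappa\,\eta_G\le1/20$, then the plug-in BIOP controller satisfies
\[
J(\Kh)^2-J^{\star2}\le400\,\bar\kappa^2\,(\eta_0+5\bar\kappa\,\eta_G)^2 .
\]
\end{theorem}

Neither $\|\G\|$, $\|\f\|$ nor the prediction error appears, and $\eta_0$ need not be small. The proof shows that the affine set of closed-loop responses achievable for the model is the image of the true one under a linear map whose distance from the identity is of order $\eta_G+\eta_0$.

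\subsection{Least-squares weights from one trajectory}
It remains to show that $\eta_G$ can be made small when the historical data themselves diverge.

\begin{assumption}\label{as:gauss}
The samples $u^h(t)\sim\mathcal{N}(0,I)$, $w^h(t)\sim\mathcal{N}(0,\sigma^2I)$ and $v^h(t)\sim\mathcal{N}(0,\sigma^2I)$, $0\le t<T$, are mutually independent, with $\sigma>0$. The state $x^h(0)$ is deterministic.
\end{assumption}

\begin{assumption}\label{as:reg}
Every eigenvalue of $A$ of modulus greater than one has geometric multiplicity one.
\end{assumption}

Assumption~\ref{as:reg} is the regularity condition of \cite{faradonbeh,sarkar}, without which least squares can be inconsistent even with state measurements. It holds whenever $\rho\le1$, and for every minimal plant with a single input or a single output.

Let $\mathcal{C}=\begin{bmatrix}A^{n-1}B&\cdots&B\end{bmatrix}$. We measure the effect of the recent record by
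\[
r_0=\sigma\big(\|\mathcal{C}^+x(-T_{ini})\|+\|\mathbf{u}^r\|\big)+\|\xi^r\| ,
\]
which does not depend on $N$ or $T$.

\begin{theorem}\label{th:ls}
Let Assumptions~\ref{as:min}--\ref{as:reg} hold. There is a number $b$, depending only on $(A,B,x^h(0))$, with the following property. Let $0<\delta\le1/2$ and $\Lambda=b\,(L+n)\log(M/\delta)$, and suppose that $M\ge c\Lambda$. Then, with probability at least $1-\delta$, for every recent record the least-squares weights have zero residuals and
\[
\eta_G\le c\,\mu\,\sigma\sqrt{N\Lambda/M},\qquad \eta_0\le c\,\mu\,r_0 .
\]
If $m=1$ and $x^h(0)=0$, one can take $b=2n^2$ for all plants of order $n$.
\end{theorem}

\begin{corollary}\label{co:plug}
Let Assumptions~\ref{as:min}--\ref{as:reg} hold, and fix the plant, $x^h(0)$, $\sigma$, $T_{ini}$ and the recent record with its noise. Then $J^{\star2}=\Theta(N)$. If $T\ge2$ and $T\ge c'N^2\log T$, then with probability at least $1-1/T$ the plug-in controller with least-squares weights satisfies
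\[
J(\Kh)^2-J^{\star2}\le c'\Big(r_0^2+\frac{N^2\log T}{T}\Big),
\qquad\text{and hence}\qquad
\frac{J(\Kh)^2-J^{\star2}}{J^{\star2}}=\mathcal{O}\Big(\frac1N\Big).
\]
\end{corollary}

The term $r_0^2$ accounts for estimating the free response from a noisy window, whereas $\K^\star$ is designed with knowledge of $x(0)$. We do not claim that the order $N^2\log N$ of the data length is optimal.

\section{The Price of Norm-Bounded Robustness}\label{sec:robust}
One might suspect that Corollary~\ref{co:plug} holds because the estimate predicts well after all. The next result excludes this: the relative prediction error is at least of order $T^{-1/2}$.

\begin{proposition}\label{pr:error}
Under the hypotheses of Theorem~\ref{th:ls}, let $x^h(0)=0$ and $N>n$. For the least-squares weights and every $a>0$,
\[
\mathbb{P}\big(\|\Gh-\G\|\le a\|\G\|\big)\le c'\big(a\sqrt{T}\big)^{1/2},
\]
where $c'$ depends only on $m$, $p$ and $\sigma$.
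\end{proposition}

For an exponentially unstable plant, a norm ball around $\Gh$ that contains $\G$ is therefore exponentially large. Such a ball also contains plants whose \emph{first} Markov parameters are exponentially large, and guarding against these prevents effective control of the true plant.

\begin{theorem}[Exponential separation]\label{th:sep}
In the setting of Corollary~\ref{co:plug}, let $\rho>1$ and $x^h(0)=0$, and use the least-squares weights. Let $T$ grow at most polynomially in $N$, with $T/(N^2\log N)\to\infty$. With probability tending to one as $N\to\infty$, the following statements hold simultaneously.
\begin{enumerate}
\item The plug-in controller satisfies $J(\Kh)^2\le J^{\star2}+c'=\mathcal{O}(N)$.
\item The prediction error satisfies $N^{-c'}\rho^N\le\|\Gh-\G\|\le N^{c'}\rho^N$.
\item For every $\epsilon\ge\|\Gh-\G\|$, every controller that is feasible for the robust BIOP has $J(\K)\ge N^{-c'}\rho^N$.
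\item For every $\epsilon\ge\|\Gh-\G\|$, every causal $\K$ with $\overline{J}_\epsilon(\K)\le\overline{J}_\epsilon(0)$ has $J(\K)\ge N^{-c'}\rho^{N/4}$. In particular, this holds for every min-max controller.
\end{enumerate}
\end{theorem}

By the third statement, the cost of the robust BIOP grows at least at the exponential rate of the uncontrolled plant, even with the smallest valid radius. By the fourth, a tighter relaxation of the min-max problem cannot remove exponential growth, because the exact solution has it too. There is no conflict with \cite[Theorem~3]{biop}, which assumes a small $\epsilon$.

\begin{remark}
All statements assume exact arithmetic. For $\rho>1$ the historical data grow like $\rho^T$, so the difficulty of recording and storing them, noted in \cite{biop}, remains. The gap between prediction and control also occurs with polynomially growing data. For a double integrator excited from rest, $\|\G\|=\Theta(N^2)$. With $T=N^3$, the prediction error diverges in probability by Proposition~\ref{pr:error}, while the relative suboptimality is $\mathcal{O}(1/N)$ by Corollary~\ref{co:plug}.
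\end{remark}

\section{Conclusions}\label{sec:concl}
The estimation errors of the BIOP factor through the plant, and the size of the factor bounds the suboptimality of the plug-in design. For regular plants and Gaussian open-loop data, least squares makes the impulse response factor small with polynomially many samples. For the exponentially unstable plants among them, excited from rest, replacing this structure by a norm ball turns a bounded excess cost into an exponential one. Our probabilistic results do not cover non-regular plants or closed-loop data, and the best dependence of the data length on the horizon remains open.

\appendix

\subsection{Proof of Theorem~\ref{th:subopt}}
Let $\eta=\eta_G+\eta_0$, and note that $\eta_G\le1/20$. We use the following fact twice. If a square matrix $\Om$ has a zero last row, and the submatrix $\Om_1$ obtained by deleting its last row and column has $\|\Om_1\|<1$, then $I+\Om$ is invertible and
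\begin{equation}\label{eq:inv}
\|(I+\Om)^{-1}-I\|_F\le\frac{\|\Om\|_F}{1-\|\Om_1\|}.
\end{equation}
Indeed, $I-(I+\Om)^{-1}=(I+\Om)^{-1}\Om$ is obtained by multiplying the rows of $\Om$ other than the last by $(I+\Om_1)^{-1}$.

\emph{Step 1: the two affine sets.} Let $\D=\begin{bmatrix}I&\G&\f\end{bmatrix}$. The map $\K\mapsto\mathbf{Q}=\K(I-\G\K)^{-1}$ is a bijection of the causal matrices, so $\Ps(\K)$ ranges over the affine set
\[
\mathcal{A}=\begin{bmatrix}\D\\0\end{bmatrix}+\mathcal{S},\qquad
\mathcal{S}=\left\{\begin{bmatrix}\G\\I\end{bmatrix}\mathbf{Q}\D:\ \mathbf{Q}\text{ causal}\right\}.
\]
This parametrization is injective, so $\K^\star$ is unique. With $\Ps^\star=\Ps(\K^\star)$, the matrix $\Ps^\star+\mathbf{P}$ is orthogonal to $\mathcal{S}$ in the Frobenius inner product. Hence
\begin{equation}\label{eq:pyth}
J(\K)^2-J^{\star2}=\|\Ps(\K)-\Ps^\star\|_F^2 .
\end{equation}
Define $\widehat{\D},\widehat{\mathcal{A}},\widehat{\mathcal{S}}$ in the same way for $(\Gh,\fh)$, and let $\Psh\in\widehat{\mathcal{A}}$ be the response of the model under $\Kh$. Split $\mathbf{e}=(\mathbf{e}_v,\mathbf{e}_w)$ and set
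\[
S_L=\begin{bmatrix}I&-\E_v\\0&I+\E_w\end{bmatrix}^{-1},\qquad
S_R=I+\Om_0,\qquad
\Om_0=\begin{bmatrix}0&\E_v&\mathbf{e}_v\\0&\E_w&\mathbf{e}_w\\0&0&0\end{bmatrix}.
\]
By \eqref{eq:factor},
\[
\widehat{\D}=\D S_R,\qquad
\begin{bmatrix}\Gh\\I\end{bmatrix}=S_L\begin{bmatrix}\G\\I\end{bmatrix}(I+\E_w),\qquad
S_L\begin{bmatrix}\D\\0\end{bmatrix}=\begin{bmatrix}\D\\0\end{bmatrix}.
\]
Since $I+\E_w$ is causal and has a causal inverse, we obtain $\widehat{\mathcal{A}}=S_L\mathcal{A}S_R$ and $\widehat{\mathcal{S}}=S_L\mathcal{S}S_R$.

\emph{Step 2: the two optimal responses.} We have $\|S_L^{-1}-I\|_F\le\eta_G$, and so $\|S_L^{-1}\|\le1.05$, $\|S_L\|\le1.1$ and $\|S_L-I\|_F\le1.1\eta_G$. Also $\|S_R-I\|_F\le\eta$, and $\|S_R^{-1}-I\|_F\le1.1\eta$ by \eqref{eq:inv}. The identity $S_1XS_2-X=(S_1-I)X+S_1X(S_2-I)$ then gives, for every $X$,
\begin{equation}\label{eq:near}
\|S_LXS_R-X\|_F\le2.2\eta\|X\|,\qquad \|S_L^{-\tp}XS_R^{-\tp}-X\|_F\le2.2\eta\|X\| .
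\end{equation}
Let $\widetilde{\Ps}=S_L\Ps^\star S_R\in\widehat{\mathcal{A}}$ and $\mathbf{O}=S_L^{-\tp}(\Ps^\star+\mathbf{P})S_R^{-\tp}$. Both $\mathbf{O}$ and $\Psh+\mathbf{P}$ are orthogonal to $\widehat{\mathcal{S}}$. Therefore $\widetilde{\Ps}-\Psh$ is the orthogonal projection onto $\widehat{\mathcal{S}}$ of
\[
\widetilde{\Ps}+\mathbf{P}-\mathbf{O}=(\widetilde{\Ps}-\Ps^\star)+(\Ps^\star+\mathbf{P}-\mathbf{O}).
\]
Since $\|\Ps^\star\|\le\kappa$ and $\|\Ps^\star+\mathbf{P}\|\le\kappa$, \eqref{eq:near} bounds the Frobenius norm of each term by $2.2\kappa\eta$. It follows that
\begin{equation}\label{eq:step2}
\|\Psh-\Ps^\star\|_F\le6.6\kappa\eta,\qquad \|\Psh\|\le\kappa(1+6.6\eta)\le7\bar\kappa .
\end{equation}

\emph{Step 3: applying $\Kh$ to the true plant.} The block rows of $\Psh$ are $\Psh_y=(I-\Gh\Kh)^{-1}\widehat{\D}$ and $\Psh_u=\Kh\Psh_y$. By \eqref{eq:factor},
\[
(I-\G\Kh)\Psh_y=\widehat{\D}+(\Gh-\G)\Psh_u=\D(I+\Om),\qquad
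\Om=\Om_0+\begin{bmatrix}\E\\0\end{bmatrix}\Psh_u .
\]
Thus $\Psh=\Ps(\Kh)(I+\Om)$. The last row of $\Om$ vanishes, $\|\Om_1\|\le8\bar\kappa\eta_G\le2/5$, and $\|\Om\|_F\le\eta_0+8\bar\kappa\eta_G$. From \eqref{eq:inv} and \eqref{eq:step2},
\[
\|\Ps(\Kh)-\Ps^\star\|_F\le\tfrac{35}{3}\bar\kappa(\eta_0+8\bar\kappa\eta_G)+6.6\kappa\eta\le20\bar\kappa(\eta_0+5\bar\kappa\eta_G).
\]
The result follows from \eqref{eq:pyth}. \hfill$\square$

\subsection{Two lemmas on Gaussian data}
Let $q=2m+p$. The vectors $\omega(t)=(u^h(t),w^h(t)/\sigma,v^h(t)/\sigma)\in\mathbb{R}^q$ are independent and standard Gaussian. Define
\[
H=\mathcal{H}_L(\omega),\qquad X=\begin{bmatrix}x^h(0)&\cdots&x^h(M-1)\end{bmatrix},\qquad \ell=\log(M/\delta).
\]
In both lemmas $1\le L\le M$ and $0<\delta\le1/2$ are arbitrary. The first is a standard estimate, and its frequency-domain proof is of the kind used in \cite{lee}.

\begin{lemma}\label{le:hankel}
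With probability at least $1-\delta$, $\|HH^\tp-MI\|\le c(\sqrt{ML\ell}+L\ell)$.
\end{lemma}
\begin{proof}
Extend $\omega$ by zero outside $[0,T-1]$, and let $\widetilde H$ be the depth-$L$ Hankel matrix with column indices $-L+1,\dots,T-1$. Then $\widetilde H\widetilde H^\tp-TI$ is block-Toeplitz, and its norm is at most the supremum over $\theta$ of the norm of its symbol
\[
\sum_{|t-s|<L}\omega(t)\omega(s)^\tp e^{\mathrm{i}(t-s)\theta}-TI .
\]
The Hanson--Wright inequality \cite{hw} states that a centered quadratic form with matrix $Q$ in a standard Gaussian vector has modulus at most $c(\|Q\|_F\sqrt{z}+\|Q\|z)$ with probability at least $1-2e^{-z}$. The real and imaginary parts of each entry of the symbol are such forms, with $\|Q\|\le2L$ and $\|Q\|_F^2\le2LT\le4LM$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree less than $L$ is at most twice its maximum over $16L$ equispaced points. A union bound gives $\|\widetilde H\widetilde H^\tp-TI\|\le c(\sqrt{ML\ell}+L\ell)$ with probability at least $1-\delta/2$.

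The columns of $\widetilde H$ that are not in $H$ form two groups. After reversing its columns, each group is a submatrix of the convolution operator defined by $L-1$ consecutive samples of $\omega$. A Gaussian tail bound on the same grid shows that both groups have squared norm at most $cL\ell$, with probability at least $1-\delta/2$. Finally, $0\le T-M<L$.
\end{proof}

\begin{lemma}\label{le:proj}
Let Assumptions~\ref{as:min}--\ref{as:reg} hold. There is $b\ge1$, depending only on $(A,B,x^h(0))$, such that for $M\ge b$, with probability at least $1-\delta$, $X$ has full row rank and $\|H\Pi_X\|^2\le c\,bL\ell$. If $m=1$ and $x^h(0)=0$, one can take $b=2n^2$.
\end{lemma}
\begin{proof}
Dividing $X$ by $\sqrt{1+\sigma^2}$ preserves $\Pi_X$ and only shrinks $x^h(0)$. We may thus assume that $X$ is driven by a standard Gaussian input $\nu$.

\emph{Step 1: normalization by a test input.} Let $\nu^\circ$ be a deterministic input of unit norm. Let $F\in\mathbb{R}^{n\times M}$ collect the states that it generates from rest at times $0,\dots,M-1$, and suppose that $W=FF^\tp\succ0$. Set $\widetilde X=W^{-1/2}X$ and $\widetilde F=W^{-1/2}F$, so that $\widetilde F$ has orthonormal rows. Let $\chi\ge n$ be an upper bound on $\mathbb{E}\|\widetilde X\|_F^2$, and let $\beta=\chi/\delta$.

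The variable $\zeta=\langle\nu,\nu^\circ\rangle$ is standard Gaussian and independent of $\nu-\zeta\nu^\circ$. By linearity, $\widetilde X\widetilde F^\tp=\zeta I+\Theta$ with $\Theta$ independent of $\zeta$. Conditionally on $\Theta$, with probability at least $1-\delta$, all $n$ eigenvalues $\lambda$ of $\Theta$ satisfy $|\zeta+\lambda|\ge\delta/n\ge1/\beta$. In that case $|\det(\widetilde X\widetilde F^\tp)|\ge\beta^{-n}$. Also $\|\widetilde X\|^2\le\beta$ with probability at least $1-\delta$. On both events, $\sigma_{\min}(\widetilde X)\ge\sigma_{\min}(\widetilde X\widetilde F^\tp)\ge\beta^{-n-(n-1)/2}$, and so
\begin{equation}\label{eq:sandwich}
\beta^{-3n}I\preceq\widetilde X\widetilde X^\tp\preceq\beta I .
\end{equation}

\emph{Step 2: self-normalization.} We use \cite[Theorem~1]{aps}. If the columns of $\widetilde X$ are predictable, the entries of a row vector $h$ are adapted and conditionally standard Gaussian, and $V\succ0$ is deterministic, then with probability at least $1-\delta'$,
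\[
h\widetilde X^\tp(V+\widetilde X\widetilde X^\tp)^{-1}\widetilde Xh^\tp\le\log\det(I+V^{-1}\widetilde X\widetilde X^\tp)+2\log(1/\delta').
\]
A row $h$ of $H$ has entries $h_j=\omega_i(j+k)$ for some $i$ and $k\ge0$, while $x^h(j)$ depends only on $\omega(0),\dots,\omega(j-1)$. The hypotheses therefore hold for the filtration generated by $\omega(0),\dots,\omega(j+k)$. Take $V=\beta^{-3n}I$ and $\delta'=\delta/(qL)$. Under \eqref{eq:sandwich} we have $V+\widetilde X\widetilde X^\tp\preceq2\widetilde X\widetilde X^\tp$. Hence, with probability at least $1-3\delta$, all $qL$ rows satisfy
\begin{equation}\label{eq:row}
\|h\Pi_X\|^2\le2n\log(1+\beta^{3n+1})+4\log(qL/\delta)\le c\,n^2\log(\chi M/\delta).
\end{equation}

\emph{Step 3: choice of the test input.} It remains to make $\chi$ polynomial in $M$. We have
\[
\mathbb{E}\|\widetilde X\|_F^2\le\sum_{t=0}^{M-1}\|W^{-1/2}A^tx^h(0)\|^2+M\sum_{t=0}^{M-2}\|W^{-1/2}A^tB\|_F^2 .
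\]
If $m=1$ and $x^h(0)=0$, let $\nu^\circ$ be a unit impulse. Then $F=\begin{bmatrix}0&B&\cdots&A^{M-2}B\end{bmatrix}$ has full row rank for $M>n$, and we can take $\chi=nM\le M^2$.

In general, write $\mathbb{R}^n=\mathcal{X}_s\oplus\mathcal{X}_u$, where the two invariant subspaces correspond to the eigenvalues of modulus at most one and greater than one. By Assumption~\ref{as:reg}, there is $z\in\mathcal{X}_u$ such that $z,Az,\dots,A^{n-1}z$ span $\mathcal{X}_u$. By controllability, an input of some fixed length $k_0$ drives the state from rest through a basis of $\mathbb{R}^n$ and then to $z$. Let $\nu^\circ$ be this input, extended by zero and normalized, and rescale $z$ and the basis accordingly.

For $M\ge k_0+n$, the columns of $F$ include the fixed basis and the vectors $A^jz$ for $0\le j<M-k_0$. Every column $\phi$ of $F$ has $\|W^{-1/2}\phi\|\le1$, so in particular $\|W^{-1/2}\|\le c'$. For $x\in\mathcal{X}_s$ and $t<M$, this gives $\|W^{-1/2}A^tx\|\le c'M^n\|x\|$. For $x\in\mathcal{X}_u$ and $t<M$, let $j=\min(t,M-k_0-n)$. Since $0\le t-j<k_0+n$, we can write $A^{t-j}x=\sum_{i<n}\alpha_iA^iz$ with $\sum_i|\alpha_i|\le c'\|x\|$. Then $A^tx=\sum_{i<n}\alpha_iA^{j+i}z$ is a combination of columns of $F$, and $\|W^{-1/2}A^tx\|\le c'\|x\|$. Hence we can take $\chi=c'M^{2n+2}$, with $c'$ depending only on $(A,B,x^h(0))$.

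Summing \eqref{eq:row} over the rows and replacing $\delta$ by $\delta/3$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ls}}
Let $\tau=\sqrt{\Lambda/M}$, which is as small as needed by the hypothesis $M\ge c\Lambda$. Apply Lemmas~\ref{le:hankel} and~\ref{le:proj} with $\delta/4$, once for $(M,L)$ and once for $(M-n,n)$. We work on the intersection of the four events. The first two give
\begin{equation}\label{eq:good}
\|HH^\tp-MI\|\le c\tau M,\qquad\|H\Pi_X\|^2\le c\tau^2M,\qquad\|H\Pi_X^\perp H^\tp-MI\|\le c\tau M\le M/2 .
\end{equation}
In particular $\|H\|^2\le2M$, and the rows of $X$ and $H$ together are linearly independent.

\emph{Impulse response.} Let $H_p$ consist of the first $T_{ini}$ block rows of $H$, and let $\Pi$ project onto the span of the rows of $U_p$ and $Y_p$. These rows are linear combinations of the rows of $X$ and $H_p$, so
\[
\Pi\preceq\Pi_X+\Pi_X^\perp H_p^\tp(H_p\Pi_X^\perp H_p^\tp)^{-1}H_p\Pi_X^\perp .
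\]
The matrices $U_f$ and $H_p$ consist of disjoint sets of rows of $H$. By \eqref{eq:good},
\[
\|U_f\Pi\|^2\le\|U_f\Pi_X\|^2+\tfrac2M\|U_f\Pi_X^\perp H_p^\tp\|^2\le c\tau^2M .
\]
Thus $S=U_f(I-\Pi)U_f^\tp\succeq(M/2)I$. The equations for $\Gamma$ in \eqref{eq:weights} are therefore solvable with $R=0$, and their minimum-norm solution is $\Gamma=(I-\Pi)U_f^\tp S^{-1}\mathbf{I}_1$. The matrices $\Xi/\sigma$ and $U_f$ also consist of disjoint sets of rows of $H$, so
\[
\|\Xi\Gamma\|\le\tfrac2M\big(\|\Xi U_f^\tp\|+\|\Xi\|\,\|U_f\Pi\|\big)\le c\sigma\tau .
\]
Since $\Gamma$ has $m$ columns, this proves the bound on $\eta_G$.

\emph{Free response.} Let $X'$ and $X''$ consist of the first and last $M-n$ columns of $X$, and let $H'$ be the depth-$n$ Hankel matrix of $\omega$ with $M-n$ columns. Then $X''=A^nX'+\mathcal{C}ZH'$, where $Z$ extracts $u^h+w^h$ from $\omega$ and $ZZ^\tp=(1+\sigma^2)I$. The analogue of \eqref{eq:good} for $(M-n,n)$ yields
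\begin{equation}\label{eq:pe}
XX^\tp\succeq X''\Pi_{X'}^\perp X''^{\tp}=\mathcal{C}ZH'\Pi_{X'}^\perp H'^{\tp}Z^\tp\mathcal{C}^\tp\succeq\tfrac M4\,\mathcal{C}\mathcal{C}^\tp .
\end{equation}
Let $x^r=x(-T_{ini})$. Let $\omega^r\in\mathbb{R}^{qL}$ list the samples of $(\mathbf{u}^r,\mathbf{w}^r/\sigma,\mathbf{v}^r/\sigma)$ in time order, followed by $N$ zero blocks. The vector
\[
g'=X^+x^r+(H\Pi_X^\perp)^+(\omega^r-HX^+x^r)
\]
satisfies $Xg'=x^r$ and $Hg'=\omega^r$. A recorded window is a fixed linear function of its initial state, inputs and noises. Hence $g'$ solves \eqref{eq:weights} with $r=0$. The least-squares weight $g$ then also has $r=0$, and by \eqref{eq:good} and \eqref{eq:pe},
\[
\|g\|\le\|g'\|\le3\|X^+x^r\|+\sqrt{2/M}\,\|\omega^r\|\le\frac{6\|\mathcal{C}^+x^r\|+\sqrt2\,\|\omega^r\|}{\sqrt M}.
\]
Finally, $\|\Xi\|\le\sigma\sqrt{2M}$ and $\sigma\|\omega^r\|\le\sigma\|\mathbf{u}^r\|+\|\xi^r\|$, so $\|\Xi g\|\le c\,r_0$. \hfill$\square$

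\subsection{Proof of Corollary~\ref{co:plug}}
We first show that $\kappa$ is bounded in $N$. By \eqref{eq:cost}, the cost of a linear policy does not change if $x(0)$ is replaced by $\zeta x(0)$, with $\zeta$ an independent standard Gaussian scalar. The matrix $\Ps(\K)+\mathbf{P}$ is then the map from $(\mathbf{v},\mathbf{w},\zeta)$ to $(\mathbf{y},\mathbf{u})$. With $\bar u=u-w$, the squared cost equals $(m+p)N+\mathbb{E}\sum_t(\|Cx(t)\|^2+\|\bar u(t)\|^2)$. This is a standard LQG problem with process noise $Bw$. By uniqueness, $\K^\star$ is a Kalman filter with gains $K^f_t$ followed by state feedback with gains $K^c_t$. If $\tilde x$ denotes the one-step prediction error of the state, the closed loop is
\begin{align*}
\tilde x(t+1)&=A(I-K^f_tC)\tilde x(t)-AK^f_tv(t)+Bw(t),\\
x(t+1)&=(A+BK^c_t)x(t)-BK^c_t\big[(I-K^f_tC)\tilde x(t)-K^f_tv(t)\big]+Bw(t).
\end{align*}
The gain $K^f_t$ depends only on $t$, and $K^c_t$ only on $N-t$. Under controllability and observability, both Riccati recursions converge from every positive semidefinite initial value, and the limiting gains are stabilizing \cite{bertsekas}. Consequently, in suitable fixed norms, the matrices $A(I-K^f_tC)$ and $A+BK^c_t$ are uniformly bounded, and they are uniform strict contractions except at a number of times that does not depend on $N$. The transition matrices thus decay exponentially, uniformly in $N$. This gives $\kappa\le c'$, and therefore $(m+p)N\le J^{\star2}\le(m+p)N\kappa^2\le c'N$.

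Now take $\delta=1/T$ in Theorem~\ref{th:ls}. If $T\ge c'N^2\log T$ with $c'$ large enough, then $M\ge T/2$ and $M\ge c\Lambda$. Since $\mu$ is bounded, we obtain $\eta_0\le c'r_0$ and $\eta_G^2\le c'N^2(\log T)/T$. Hence $\bar\kappa$ is bounded, and $\bar\kappa\eta_G\le1/20$ after enlarging the constant in the condition on $T$. Theorem~\ref{th:subopt} gives the claim. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:error}}
The Gram determinant of the rows of $X$ and $H$ is a polynomial in $\omega$. By \eqref{eq:good} it is not identically zero, so it is nonzero almost surely. The equations for $\Gamma$ are then solvable with $R=0$, and their solution set does not change when $y^h$ is multiplied by $\lambda=1+s\ge1$. The estimate computed from $(u^h,\lambda y^h)$ is therefore $\lambda\Gh$.

Since $x^h(0)=0$, the record $(u^h,\lambda y^h)$ is the one that the same plant produces under the noises $w'=su^h+\lambda w^h$ and $v'=\lambda v^h$. The Kullback--Leibler divergence of the law of $(u^h,w',v')$ from that of $(u^h,w^h,v^h)$ is
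\[
\frac{T(m+p)}{2}\big(\lambda^2-1-2\log\lambda\big)+\frac{Tms^2}{2\sigma^2}\le Ts^2\Big(m+p+\frac{m}{2\sigma^2}\Big).
\]
By Pinsker's inequality, the laws of $\Gh$ and $\lambda\Gh$ are within $c's\sqrt T$ in total variation.

We may assume $a\sqrt T\le1/4$, since otherwise the claim is trivial. Let $k=\lceil(a\sqrt T)^{-1/2}\rceil$, so that $ka\le1$. For $0\le j<k$, let $\lambda_j=(1+3a)^j\le1+cka$ and
\[
\mathcal{E}_j=\big\{\|\lambda_j\Gh-\G\|\le a\|\G\|\big\}.
\]
Minimality and $N>n$ give $\G\ne0$. On $\mathcal{E}_j$ we have $\lambda_j\|\Gh\|/\|\G\|\in[1-a,1+a]$. Since $(1+a)/(1-a)<1+3a$, these events are disjoint. Each has probability at least $\mathbb{P}(\mathcal{E}_0)-c'ka\sqrt T$. Hence $\mathbb{P}(\mathcal{E}_0)\le1/k+c'ka\sqrt T\le c'(a\sqrt T)^{1/2}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:sep}}
For a causal matrix, the subscript $k$ denotes its leading $k\times k$ block submatrix. This truncation commutes with products and inverses. For $k\ge2n$,
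\begin{equation}\label{eq:growth}
\rho^k/c'\le\|\G_k\|\le c'k^n\rho^k .
\end{equation}
The upper bound follows from the Jordan form. For the lower bound, minimality makes $A^{k-2n}$ a fixed linear function of $CA^{k-2n}B,\dots,CA^{k-2}B$, which are blocks of $\G_k$.

By Theorem~\ref{th:ls}, Corollary~\ref{co:plug} and Proposition~\ref{pr:error} with $a=1/T$, with probability tending to one the first statement holds and
\[
\eta_G\le1,\qquad\eta_0\le c',\qquad\|\Gh-\G\|\ge\|\G\|/T .
\]
We work on this event, with $N$ large. Truncating \eqref{eq:factor} gives
\begin{equation}\label{eq:trunc}
\|\Gh_k\|\le1+2\|\G_k\|\le3\|\G_k\|\qquad\text{whenever }\|\G_k\|\ge1 .
\end{equation}
The second statement follows from \eqref{eq:growth} and \eqref{eq:trunc} with $k=N$. In particular, every admissible radius satisfies $\epsilon\ge N^{-c'}\rho^N$.

For a causal $\K$, let $\bm{\Theta}=\G_k\K_k$. Both $(I-\bm{\Theta})^{-1}$ and $(I-\bm{\Theta})^{-1}\G_k$ are submatrices of $\Ps(\K)+\mathbf{P}$, so
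\begin{equation}\label{eq:lower}
\|(I-\bm{\Theta})^{-1}\|\le J(\K),\qquad\|\G_k\|\le\|I-\bm{\Theta}\|\,J(\K).
\end{equation}

\emph{Third statement.} Choose $k=N-\lceil c'\log N\rceil$, with $c'$ so large that $6\|\G_k\|\le\epsilon$. Let $\widehat{\mathbf{Q}}=\K(I-\Gh\K)^{-1}$. By \eqref{eq:smallgain} and \eqref{eq:trunc}, $\|\Gh_k\widehat{\mathbf{Q}}_k\|\le1/2$. Thus $\K_k=\widehat{\mathbf{Q}}_k(I+\Gh_k\widehat{\mathbf{Q}}_k)^{-1}$ has norm at most $2/\epsilon$, and $\|\bm{\Theta}\|\le1/3$. Now \eqref{eq:lower} and \eqref{eq:growth} give $J(\K)\ge\frac34\|\G_k\|\ge N^{-c'}\rho^N$.

\emph{Fourth statement.} By \eqref{eq:factor} and \eqref{eq:growth}, $\|\Gh\|$ and $\|\fh\|$ are at most $N^{c'}\rho^N$. Hence
\[
\overline{J}_\epsilon(\K)\le\overline{J}_\epsilon(0)\le c\sqrt N\big(1+\|\Gh\|+\|\fh\|+\epsilon\big)\le N^{c'}\epsilon .
\]
Choose $k=\lfloor N/2\rfloor$ and $\bar s=\epsilon/(2k\|\G_k\|)$, so that $\bar s\ge3$ for large $N$. For real $s$, let $\bm{\Delta}(s)$ be the strictly causal block-Toeplitz matrix whose first block column agrees with that of $s\G-\Gh$ in its first $k$ blocks and vanishes afterwards. By \eqref{eq:trunc}, $\|\bm{\Delta}(s)\|\le k(|s|+3)\|\G_k\|\le\epsilon$ for $|s|\le\bar s$. The plant $\Gh+\bm{\Delta}(s)$ has leading submatrix $s\G_k$, and therefore
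\[
\Big\|\sum_{j<k}s^j\bm{\Theta}^j\Big\|=\|(I-s\bm{\Theta})^{-1}\|\le\overline{J}_\epsilon(\K)\qquad\text{for }|s|\le\bar s .
\]
Markov's polynomial inequality states that $\max|\pi'|\le(k^2/\bar s)\max|\pi|$ on $[-\bar s,\bar s]$ for every real polynomial $\pi$ of degree at most $k$. Apply it twice to $\pi(s)=z_1^\tp(I-s\bm{\Theta})^{-1}z_2$, for unit vectors $z_1,z_2$, and evaluate at $s=0$. This gives
\[
\|\bm{\Theta}^2\|\le\frac{k^4\,\overline{J}_\epsilon(\K)}{2\bar s^2}\le N^{c'}\frac{\|\G_k\|^2}{\epsilon}\le N^{c'} .
\]
Finally, $I-\bm{\Theta}=2I-(I-\bm{\Theta}^2)(I-\bm{\Theta})^{-1}$. Since $J(\K)\ge1$, \eqref{eq:lower} yields
\[
\|\G_k\|\le\big(3+\|\bm{\Theta}^2\|\big)J(\K)^2\le N^{c'}J(\K)^2 ,
\]
and \eqref{eq:growth} gives $J(\K)\ge N^{-c'}\rho^{N/4}$. \hfill$\square$

\end{document}
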